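\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\Omegab}{\bm{\Omega}}
\newcommand{\sigmab}{\bm{\sigma}}
\newcommand{\oneb}{\mathbf{1}}
\newcommand{\zerob}{\mathbf{0}}
\newcommand{\cb}{\bm{c}}
\newcommand{\rb}{\bm{r}}
\newcommand{\ub}{\bm{u}}
\newcommand{\wb}{\bm{w}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\zb}{\bm{z}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Convergence and Failure of Adaptive Sigmoidal Warping\\ for Unrelaxable Bound Constraints}
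\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Larson, Padidar, and Wild on sigmoidal domain warping, which asserts that every limit point of their algorithm AdaWarp, run with gradient descent, is a KKT point. The theorem cannot be proved at full strength, because it is false. In every dimension $n\ge3$ we construct a $C^\infty$ objective for which all of its hypotheses hold and no limit point of the outer iterates is a KKT point. We then give short proofs of two replacements. For the unmodified algorithm, the conclusion holds when $n\le2$, and in any dimension under an additional condition such as convexity. If one quadratic term is added to the merit function, the conclusion holds for every objective and every subproblem solver, with a proof of a few lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the bound-constrained problem
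\begin{equation}
\min_{\yb\in\Omegab=[0,1]^n} f(\yb),
\tag{PROB}\label{eq:PROB}
\end{equation}
in which $f$ is unavailable outside $\Omegab$. Larson, Padidar, and Wild~\cite{LPW} remove the bounds by applying the sigmoid $s(u)=1/(1+e^{-u})$ to each component. Their algorithm AdaWarp approximately solves
\begin{equation}
\min_{\xb\in\Reals^n}\ \ft_{\sigmab}(\xb):=f(s(\sigmab\odot\xb))
\tag{WPROB}\label{eq:WPROB}
\end{equation}
for a growing sequence of parameters $\sigmab=\sigmab_k$. Their main result \cite[Theorem~4]{LPW} states that, with gradient descent as the subproblem solver, all limit points satisfy the Karush--Kuhn--Tucker (KKT) conditions of \ref{eq:PROB}.

Our aim was a simpler proof of that theorem. We show instead that it is false as stated, and we prove corrected versions. Section~\ref{sec:merit} recalls the algorithm and the statement. Section~\ref{sec:failure} gives the counterexample. Section~\ref{sec:unmodified} proves the statement under additional conditions, which show that the dimension of the counterexample is the smallest possible. Section~\ref{sec:quadratic} recovers the entire conclusion, under weaker hypotheses, for a modified merit function. Earlier work is credited in Section~\ref{sec:related}. Standard definitions are in Appendix~\ref{app:background}, and the two longer proofs are in Appendix~\ref{app:proofs}. No result of \cite{LPW} is used.

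The hypotheses of \cite[Theorem~4]{LPW} are the following.

\begin{assumption}\label{as:f}
$f$ is continuously differentiable on $\Omegab$, and $\nabla f$ is Lipschitz continuous.
\end{assumption}

\begin{assumption}\label{as:grow}
$\zerob<\sigmab_0<\sigmab_1<\cdots$ and $\sigma_{k,\min}\to\infty$.
\end{assumption}

\begin{assumption}\label{as:ratio}
There is a $\kappa>0$ such that $\sigma_{k,\min}\ge\kappa\,\sigma_{k,\max}$ for all $k$.
\end{assumption}

Vectors are bold, $\odot$ is the componentwise product, and $\oneb$ is the all-ones vector. Inequalities and scalar functions act componentwise. The subscripts $\min$ and $\max$ select the extreme entries of a vector, and $\|\cdot\|$ is the Euclidean norm.

\section{The Merit Function and Its Gradient Steps}
\label{sec:merit}

Let $\ell(y)=\log(y/(1-y))$ be the inverse of $s$, and define
\[
F(\ub)=f(s(\ub)),\qquad \rb(\yb)=\yb\odot(\oneb-\yb)\odot\nabla f(\yb).
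\]
Because $s'=s(1-s)$, we have $\nabla F=\rb\circ s$, which is Lipschitz continuous under Assumption~\ref{as:f}. Let $\Lambda$ be its least Lipschitz constant. Since $\nabla\ft_{\sigmab}(\xb)=\sigmab\odot\nabla F(\sigmab\odot\xb)$, the least Lipschitz constant of $\nabla\ft_{\sigmab}$ satisfies
\begin{equation}
\sigma_{\min}^2\Lambda\le\operatorname{Lip}(\nabla\ft_{\sigmab})\le\sigma_{\max}^2\Lambda.
\label{eq:lip}
\end{equation}

\begin{algo}[AdaWarp with gradient descent~\cite{LPW}]\label{alg}
Choose $\yb_0\in(0,1)^n$ and $\delta>0$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Run gradient descent on $\ft_{\sigmab_k}$ with step size $1/\Lt_k$, starting from the point $\xb$ with $s(\sigmab_k\odot\xb)=\yb_k$.
\item Stop at the first iterate $\xb_k^*$ with $\|\nabla\ft_{\sigmab_k}(\xb_k^*)\|\le\delta$.
\item Set $\yb_{k+1}=\yb_k^*=s(\sigmab_k\odot\xb_k^*)$, and choose $\sigmab_{k+1}>\sigmab_k$.
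\end{enumerate}
\end{algo}

In the variable $\yb=s(\sigmab_k\odot\xb)$, a gradient step $\yb\mapsto\yb^+$ and the stopping test read
\begin{equation}
\ell(y_i^+)=\ell(y_i)-\frac{\sigma_{k,i}^2}{\Lt_k}\,r_i(\yb)
\qquad\text{and}\qquad
\|\sigmab_k\odot\rb(\yb)\|\le\delta.
\label{eq:step}
\end{equation}
We call the $\yb_k^*$ the \emph{outer iterates}. The \emph{inner iterates} $\wb_0=\yb_0,\wb_1,\ldots$ are the points of $(0,1)^n$ produced by all of the gradient steps, listed in order across the subproblems.

The update recommended in \cite{LPW}, called UPRULE, fixes $\gamma\ge1$ and multiplies $\sigma_{k,i}$ by
\[
\gamma\big/\sqrt{\min\{y_{k,i}^*,1-y_{k,i}^*\}}\ \ge\ \sqrt2\,\gamma.
\]
It then caps every entry at $\kappa^{-1}$ times the smallest one. The statement under study allows this rule and many others.

\begin{claim}[{\cite[Theorem~4]{LPW}}]
Under Assumptions~\ref{as:f}--\ref{as:ratio}, with $\Lt_k$ the Lipschitz constant of $\nabla\ft_{\sigmab_k}$, every limit point of Algorithm~\ref{alg} is a KKT point of \ref{eq:PROB}.
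\end{claim}

\section{Analyzing the Adaptive Warping}

A point $\zb$ is a KKT point exactly when $\rb(\zb)=\zerob$ and $\partial_if(\zb)$ has the correct sign at each active bound (Definition~\ref{def:kkt}). At a limit point of the outer iterates, the first condition is immediate from the stopping test. Only the signs are in question.

\subsection{Failure in Three or More Dimensions}
\label{sec:failure}

Near a boundary point where $\partial_if$ has the wrong sign, a gradient step moves $y_i$ away from the bound. The argument in \cite[Appendix~B]{LPW} applies this fact to consecutive terms of a convergent \emph{subsequence}. Between two such terms, however, the iterates can visit a region where the sign is reversed and come back closer to the bound. The next theorem shows that this can happen forever and that the stopping test can select only the bad visits.

\begin{theorem}\label{thm:counter}
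For every $n\ge3$ there exist $f\in C^\infty(\Reals^n)$ and $\yb_0\in(0,1)^n$ with the following property. Take any $\delta>0$ and any positive, strictly increasing sequence $\sigma_k\to\infty$. Run Algorithm~\ref{alg} with $\sigmab_k=\sigma_k\oneb$ and $\Lt_k=\operatorname{Lip}(\nabla\ft_{\sigmab_k})$. Then every subproblem terminates, and every limit point $\zb$ of $\{\yb_k^*\}$ satisfies
\[
z_3=0\qquad\text{and}\qquad\partial_3f(\zb)\le-\tfrac1{10}.
\]
In particular, none of these limit points is a KKT point, and the Claim is false.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

The objective has the form
\begin{equation}
f(\yb)=\left(y_1-\tfrac12\right)\bigl(y_3+B(y_2)\bigr)+A(y_2).
\label{eq:example}
\end{equation}
We prescribe a trajectory and solve \eqref{eq:step} for $A$ and $B$. Along this trajectory $\partial_3f=y_1-\frac12$ changes sign infinitely often but is positive on average, so $y_3\to0$.

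The theorem covers every geometric schedule $\sigmab_k=\sigma_0\beta^k\oneb$ with $\beta>1$, as well as UPRULE with $\kappa=1$. The outer iterates are among the inner ones, so the Claim also fails if ``limit point'' refers to the inner iterates. Remark~\ref{rem:formula} in Appendix~\ref{app:counter} shows that it fails, too, if $\Lt_k$ is read as the explicit expression in \cite[Lemma~1]{LPW}.

\subsection{Convergence of Algorithm~\ref{alg}}
\label{sec:unmodified}

One argument establishes the Claim in several settings that exclude such oscillation. Let $K=\{\zb\in\Omegab:\rb(\zb)=\zerob\}$.

\begin{theorem}\label{thm:positive}
Let Assumptions~\ref{as:f}--\ref{as:ratio} hold. Let $\Lt_k>0$ be any Lipschitz constant of $\nabla\ft_{\sigmab_k}$ with $\Lt_k\le C\sigma_{k,\max}^2$ for a fixed $C$. Then every subproblem of Algorithm~\ref{alg} terminates. All limit points of the inner and outer iterates are KKT points if any one of the following holds:
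\begin{enumerate}
\item[(a)] the inner iterates converge;
\item[(b)] $\nabla f$ takes only countably many values on $K$, as is the case when $K$ is countable or $f$ is convex or concave;
\item[(c)] there are no $\zb\in K$ and $i$ with both $z_i\in\{0,1\}$ and $\partial_if(\zb)=0$;
\item[(d)] $n\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:positive}.
\end{proof}

By \eqref{eq:lip}, the least Lipschitz constant qualifies with $C=\Lambda$. Thus the Claim is true in dimension $n$ if and only if $n\le2$.

\subsection{Convergence and Complexity with a Quadratic Term}
\label{sec:quadratic}

To obtain the conclusion for every $f$, we make the stopping test detect the signs. In Algorithm~\ref{alg}, replace $\ft_{\sigmab}$ by
\[
\varphi_{\sigmab}(\xb)=\ft_{\sigmab}(\xb)+\frac12\sum_{i=1}^n\sigma_ix_i^2 .
\]
The subproblems remain smooth and unconstrained, and they evaluate $f$ only in the interior of $\Omegab$. Under Assumption~\ref{as:f}, $\varphi_{\sigmab}$ is bounded below and has a Lipschitz gradient. By Property~\ref{prop:descent}, gradient descent with the reciprocal of that Lipschitz constant as step size reaches the tolerance $\delta$ in finitely many steps. The next theorem applies to any solver that reaches this tolerance, and it does not need Assumption~\ref{as:ratio}.

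\begin{theorem}\label{thm:repair}
Let $f$ be continuously differentiable on $\Omegab$, let $\sigma_{k,\min}\to\infty$, and suppose $\|\nabla\varphi_{\sigmab_k}(\xb_k^*)\|\le\delta$ for all $k$. Then every limit point of $\yb_k^*=s(\sigmab_k\odot\xb_k^*)$ is a KKT point of \ref{eq:PROB}.
\end{theorem}

\begin{proof}
Write $\yb=\yb_k^*$. Since $\sigma_{k,i}x_{k,i}^*=\ell(y_i)$, the tolerance gives
\begin{equation}
\bigl|\sigma_{k,i}\,y_i(1-y_i)\,\partial_if(\yb)+\ell(y_i)\bigr|\le\delta,\qquad i=1,\ldots,n.
\label{eq:test}
\end{equation}
Let $\yb\to\zb$ along a subsequence. If $0<z_i<1$, then $\ell(y_i)$ stays bounded, and dividing by $\sigma_{k,i}$ gives $\partial_if(\zb)=0$. If $z_i=0$, then $\ell(y_i)\to-\infty$, so the first term is eventually positive and $\partial_if(\zb)\ge0$. If $z_i=1$, then $\ell(y_i)\to+\infty$, so the first term is eventually negative and $\partial_if(\zb)\le0$.
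\end{proof}

The same inequality bounds the number of outer iterations needed for $\epsilon$-stationarity (Definition~\ref{def:eps}).

\begin{theorem}\label{thm:complexity}
In the setting of Theorem~\ref{thm:repair}, let $|\partial_if|\le G$ on $\Omegab$ for all $i$, and let $0<\epsilon<G$. Then $\yb_k^*$ is $\epsilon$-stationary whenever
\[
\sigma_{k,\min}\ge M:=\frac{(1+e^\delta)\bigl(\delta+\log(G/\epsilon)\bigr)}{\epsilon}.
\]
Under UPRULE this holds for all $k\ge\log(M/\sigma_{0,\min})/\log(\sqrt2\,\gamma)$.
\end{theorem}

\begin{proof}
Write $\yb=\yb_k^*$ and $d_i=\partial_if(\yb)$, and suppose that $y_id_i>\epsilon$. Then $y_i>\epsilon/G$, so $-\ell(y_i)<\log(G/\epsilon)$. The first term in \eqref{eq:test} is positive, so $\ell(y_i)<\delta$, that is, $1-y_i>1/(1+e^\delta)$. Hence
\[
\frac{\sigma_{k,i}\,\epsilon}{1+e^\delta}<\sigma_{k,i}\,y_i(1-y_i)d_i\le\delta-\ell(y_i)<\delta+\log(G/\epsilon),
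\]
contrary to $\sigma_{k,i}\ge M$. Thus $y_id_i\le\epsilon$, and by symmetry $-(1-y_i)d_i\le\epsilon$. The multipliers $\lambda_i=-\max\{d_i,0\}$ and $\mu_i=\min\{d_i,0\}$ now satisfy Definition~\ref{def:eps}. Finally, UPRULE gives $\sigma_{k,\min}\ge(\sqrt2\,\gamma)^k\sigma_{0,\min}$.
\end{proof}

\section{Related Work}
\label{sec:related}

The difficulty with signs is familiar for interior gradient methods. Bomze, Mertikopoulos, Schachinger, and Staudigl \cite[Theorem~4.1]{BMSS}, building on Tseng, Bomze, and Schachinger~\cite{TBS}, obtain KKT limit points for Hessian barrier algorithms under convexity, isolatedness, or strict complementarity. Parts (b) and (c) of Theorem~\ref{thm:positive} adapt those conditions, and the connectedness argument customary in that literature, to AdaWarp. The convex case uses Mangasarian's observation that the gradient is constant on the solution set of a convex program~\cite{Man}, which we reprove. Part (a) is what the sign argument of \cite{LPW} does establish. Leplat \cite[Proposition~5.5]{Lep} proves a similar statement for a different logistic dynamics. Spurious stationary points of Bregman methods and mirror flows are studied in \cite{CLS,DT}.

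Smooth gradient flows with nonconvergent bounded trajectories are classical~\cite{PdM,AMA}, and Besan\c{c}on and Le~\cite{BL} give examples for discrete iterations. The work closest to Theorem~\ref{thm:counter} is that of Anagnostides, Panageas, Patris, and Sandholm~\cite{APPS}, who show that continuous-time follow-the-regularized-leader can stay away from the KKT set. Our basic mechanism already appears there: a planar trajectory oscillates along a sine curve, while further coordinates see a partial derivative whose sign is correct only on average. In their construction those coordinates are exactly zero and do not affect the planar motion. Here the third coordinate is positive and acts on the first, the steps are discrete with size exactly $1/\Lt_k$, and the stopping times must be controlled. We also recall a 2026 preprint of Ding and Toh on non-KKT accumulation points of entropic mirror descent. We were unable to consult it, and we claim no priority for the general phenomenon.

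In the variable $\yb$, the term added in Section~\ref{sec:quadratic} is the barrier $\sum_i\ell(y_i)^2/(2\sigma_i)$. Theorem~\ref{thm:repair} is therefore an instance of the classical barrier argument of Fiacco and McCormick~\cite{FM}, with the weight chosen so that a fixed tolerance $\delta$ suffices.

\section{Conclusion}

The convergence theorem for AdaWarp holds in dimensions one and two and fails in every higher dimension, even for $C^\infty$ objectives. It can be restored either by restricting the objective or by adding a quadratic term to the merit function. The second route needs no analysis of the subproblem solver. Our counterexample relies on functions that vanish to infinite order, and we have not determined whether the unmodified algorithm can fail for a real-analytic objective.

\appendix

\section{Background}
\label{app:background}

\begin{definition}[KKT point]\label{def:kkt}
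A point $\zb\in\Omegab$ is a KKT point of \ref{eq:PROB} if, for each $i$, we have $\partial_if(\zb)\ge0$ when $z_i=0$, $\partial_if(\zb)=0$ when $0<z_i<1$, and $\partial_if(\zb)\le0$ when $z_i=1$.
\end{definition}

\begin{definition}[$\epsilon$-stationary point~\cite{LPW}]\label{def:eps}
A point $\yb\in\Omegab$ is $\epsilon$-stationary if, for each $i$, there are $\lambda_i,\mu_i\le0$ such that $|\partial_if(\yb)+\lambda_i-\mu_i|$, $|\lambda_iy_i|$, and $|\mu_i(1-y_i)|$ are all at most $\epsilon$.
\end{definition}

\begin{property}[Descent]\label{prop:descent}
If $\nabla\psi$ is $L$-Lipschitz on $\Reals^n$, then $\psi(\xb-\nabla\psi(\xb)/L)\le\psi(\xb)-\|\nabla\psi(\xb)\|^2/(2L)$.
\end{property}

This follows by integrating $\nabla\psi$ along the step.

\begin{property}[Ostrowski~\cite{Ost}]\label{prop:connected}
If $\{\wb_t\}\subset\Reals^n$ is bounded and $\wb_{t+1}-\wb_t\to\zerob$, then its set of limit points is connected.
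\end{property}

Otherwise that set would split into two compact pieces a positive distance apart. The sequence would cross the gap infinitely often with vanishing steps, and so it would have a limit point in neither piece.

\section{Failure and Convergence Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:counter}}
\label{app:counter}

Let $\cE^a$ be the space of $C^\infty$ functions $h(t)$, defined for large $t$, such that $h^{(j)}(t)=O(t^{a-j})$ for every $j\ge0$. Write $\Delta h(t)=h(t+1)-h(t)$. Direct differentiation shows that $\cE^0$ contains $1/\log t$ and every smooth periodic function of $\log t$, and that $(\log t)^2\in\cE^b$ for every $b>0$.

\begin{lemma}\label{lem:calculus}
The spaces $\cE^a$ obey the following rules.
\begin{enumerate}
\item[(i)] $\cE^a\cdot\cE^b\subseteq\cE^{a+b}$. If $h\in\cE^0$ takes values in a compact set near which $\psi$ is $C^\infty$, then $\psi\circ h\in\cE^0$.
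\item[(ii)] If $h'\in\cE^a$, then $\Delta h\in\cE^a$ and $\Delta h-h'\in\cE^{a-1}$.
\item[(iii)] If $h\in\cE^a$ with $a<0$, then there is a $C^\infty$ function $H$, defined near $\frac12$ and zero to the left of $\frac12$, with $H(\frac12+1/\log t)=h(t)$ for large $t$. Moreover, $H'(\frac12+1/\log t)\in\cE^{a/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the product and chain rules. For (ii), differentiate under the integrals in
\[
\Delta h(t)=\int_0^1h'(t+\tau)\,d\tau,\qquad
\Delta h(t)-h'(t)=\int_0^1(1-\tau)h''(t+\tau)\,d\tau.
\]
For (iii), the stated equation defines $H$ to the right of $\frac12$, and
\[
H'(\tfrac12+1/\log t)=-t(\log t)^2h'(t)\in\cE^{a/2}.
\]
By induction, $H^{(j)}(\frac12+1/\log t)\in\cE^{a/2^j}$. Hence $H$ and all of its derivatives tend to zero at $\frac12$, and the extension by zero is $C^\infty$.
\end{proof}

It suffices to treat $n=3$, since coordinates on which $f$ does not depend never move and affect neither $\Lambda$ nor the stopping test. For a function $c(t)$ with values in $(0,1)$, define
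\[
Dc=-\frac{\Delta(\ell\circ c)}{c(1-c)}.
\]
We will construct a curve $\cb(t)$ in $(0,1)^3$ and an objective of the form \eqref{eq:example} such that
\begin{equation}
\nabla f(\cb(t))=D\cb(t)\quad\text{for all large }t.
\label{eq:orbit}
\end{equation}
Equivalently, $\ell(\cb(t+1))=\ell(\cb(t))-\rb(\cb(t))$. This is the step in \eqref{eq:step} when $\sigma_{k,i}^2=\Lt_k$.

\paragraph{Step 1: The curve.}
Set
\[
\theta=100\log t,\qquad
g(\theta)=\frac{1+2\cos\theta}{8},\qquad
m(\theta)=1+\frac{2(\cos\theta+100\sin\theta)}{10001},\qquad
V(t)=\frac{t\,m(\theta)}{8}.
\]
Then $|m-1|\le2/\sqrt{10001}<0.02$. Also $m+100m'=1+2\cos\theta$, so $V'(t)=g(\theta)$. Define
\[
c_3=\frac1{1+V},\qquad c_2=\frac12+\frac1{\log t},\qquad c_1=\frac12+Dc_3.
\]
By Lemma~\ref{lem:calculus}(i), $V\in\cE^1$, while $1/V$, $c_3$, and $(\log V)'=g/V$ lie in $\cE^{-1}$. By part (ii), $\Delta\log V-g/V\in\cE^{-2}$. Since $\ell(c_3)=-\log V$, we have $Dc_3=(V+2+1/V)\,\Delta\log V$, and therefore
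\begin{equation}
c_1-\tfrac12-g(\theta)\in\cE^{-1}.
\label{eq:c1}
\end{equation}
Because $\frac12+g\in[\frac38,\frac78]$, both $c_1$ and $c_2$ belong to $\cE^0$ and eventually stay in a compact subset of $(0,1)$. Parts (i) and (ii) then give $\ell(c_1),\ell(c_2)\in\cE^0$ and $Dc_1,Dc_2\in\cE^{-1}$.

\paragraph{Step 2: The objective.}
For $f$ as in \eqref{eq:example}, the third component of \eqref{eq:orbit} is the definition of $c_1$. The first two components are
\[
B(c_2)=Dc_1-c_3,\qquad
A'(c_2)=Dc_2-\left(c_1-\tfrac12\right)B'(c_2).
\]
The first right-hand side lies in $\cE^{-1}$, so Lemma~\ref{lem:calculus}(iii) supplies $B$, with $B'(c_2)\in\cE^{-1/2}$. The second right-hand side then lies in $\cE^{-1/2}$, so the same part supplies $A'$. We integrate it with $A(\frac12)=0$.

The functions $A$ and $B$ are $C^\infty$ near $\frac12$ and vanish there to infinite order. Fix a smooth $\chi$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Multiply $A(v)$ and $B(v)$ by $\chi((v-\frac12)/\zeta)$ for a small $\zeta>0$, and extend them by zero. Now $f\in C^\infty(\Reals^3)$, and \eqref{eq:orbit} still holds because $c_2\to\frac12$. The $C^2$ norms of the new $A$ and $B$ are $O(\zeta)$, since the original functions and their first two derivatives are $O(|v-\frac12|^3)$.

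\paragraph{Step 3: The step size.}
If $A$ and $B$ were zero, we would have $F(\ub)=(s(u_1)-\frac12)s(u_3)$. Since $|s'|,|s''|\le\frac14$, the Hessian of this function has absolute row sums at most $\frac14+\frac1{16}$, and hence norm at most $\frac5{16}$. We would also have $\|\nabla f\|\le\sqrt5/2$ on $\Omegab$. We can therefore fix $\zeta$ so small that
\begin{equation}
\Lambda<1\qquad\text{and}\qquad\max_{\Omegab}\|\nabla f\|<2.
\label{eq:small}
\end{equation}
Next, add $\lambda P$ to $A$, where $P\ne0$ is smooth and compactly supported in $(0,\frac12)$. This preserves \eqref{eq:orbit}, because $c_2>\frac12$. The constant $\Lambda=\sup\|\nabla^2F\|$ depends continuously on $\lambda$ and tends to infinity with $\lambda$. Choose $\lambda$ so that $\Lambda=1$.

For $\sigmab_k=\sigma_k\oneb$, \eqref{eq:lip} now gives $\Lt_k=\sigma_k^2$. Take $\yb_0=\cb(T)$ for a large integer $T$. By \eqref{eq:step} and \eqref{eq:orbit}, the inner iterates are $\cb(T),\cb(T+1),\ldots$, whatever $\delta$ and $\{\sigma_k\}$ may be.

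\paragraph{Step 4: The stopping times.}
Let $\rho(t)=\|\rb(\cb(t))\|=\|\Delta(\ell\circ\cb)(t)\|$. This is positive because $c_2$ is strictly decreasing. By \eqref{eq:c1} and the definitions of $c_2$ and $c_3$,
\[
t(\ell\circ c_1)'=-\frac{25\sin\theta}{\frac14-g^2}+o(1),\qquad
t(\ell\circ c_2)'=o(1),\qquad
t(\ell\circ c_3)'=-\frac{1+2\cos\theta}{m}.
\]
Lemma~\ref{lem:calculus}(ii) therefore gives
\begin{equation}
t\rho(t)=R(\theta(t))+o(1),\qquad
R(\theta):=\sqrt{\left(\frac{25\sin\theta}{\frac14-g(\theta)^2}\right)^2+\left(\frac{1+2\cos\theta}{m(\theta)}\right)^2}.
\label{eq:rho}
\end{equation}
The function $R$ is continuous and $2\pi$-periodic, with $R(\pi)=1/m(\pi)<1.03$. Moreover,
\begin{equation}
R(\theta)>2\quad\text{whenever}\quad\cos\theta\ge-0.9.
\label{eq:R}
\end{equation}
Indeed, $R\ge100|\sin\theta|>40$ if $|\cos\theta|\le0.9$, and $R>2.8/1.02$ if $\cos\theta>0.9$.

By \eqref{eq:rho}, $\rho(t)\to0$, so every subproblem terminates. The thresholds $\delta/\sigma_k$ decrease, so $\yb_k^*=\cb(t_k)$, where $t_k$ is the first integer $t\ge T$ with $\rho(t)\le\delta/\sigma_k$. Hence $t_k\to\infty$, and $\rho(t_k)\le\rho(q)$ for every integer $q\in[T,t_k]$.

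Let $p_k$ be the largest real number in $(0,t_k]$ with $\theta(p_k)\in\pi+2\pi\mathbb{Z}$, and let $q_k=\lfloor p_k\rfloor$. Then $t_k/p_k<e^{2\pi/100}<1.1$ and $q_k/p_k\to1$. In particular, $q_k\to\infty$ and $R(\theta(q_k))\to R(\pi)$. Consequently,
\[
\limsup_kR(\theta(t_k))=\limsup_kt_k\rho(t_k)\le\limsup_k\frac{t_k}{q_k}\,q_k\rho(q_k)\le1.1\,R(\pi)<2.
\]
By \eqref{eq:R}, for all large $k$ we have $\cos\theta(t_k)<-0.9$, that is, $g(\theta(t_k))<-\frac1{10}$. Since $c_3\to0$, \eqref{eq:c1} shows that every limit point $\zb$ of $\{\cb(t_k)\}$ has $z_3=0$ and $\partial_3f(\zb)=z_1-\frac12\le-\frac1{10}$. \qed

\begin{remark}\label{rem:formula}
The proof in \cite{LPW} substitutes $\Lt_k=\frac12(\sigma_{k,\max}^2\hat L+\sigma_{k,\max}L)$ from Lemma~1 of that paper, where $\hat L$ and $L$ are Lipschitz constants of $f$ and $\nabla f$. This expression is not always a Lipschitz constant of $\nabla\ft_{\sigmab_k}$. For $f(y)=\cos(10y-5)$ it equals $5\sigma^2+50\sigma$, which is less than $|\ft_\sigma''(0)|=6.25\sigma^2$ when $\sigma>40$.

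The Claim fails for this step size even when the expression is a valid constant. Take $n=4$ and the objective above with $\lambda=0$, so that \eqref{eq:small} holds and $\hat L=\max_{\Omegab}\|\nabla f\|\in(0,2)$. Choose a strictly increasing sequence $\nu_k\to\infty$ with $\nu_0\ge L/(2-\hat L)$, and set
\[
\tau_k=\sqrt{\tfrac12\bigl(\nu_k^2\hat L+\nu_kL\bigr)},\qquad
\sigmab_k=(\tau_k,\tau_k,\tau_k,\nu_k).
\]
Then $(\hat L/2)^{1/2}\le\tau_k/\nu_k\le1$, so Assumptions~\ref{as:grow} and~\ref{as:ratio} hold and the expression gives $\Lt_k=\tau_k^2$. This is a valid Lipschitz constant, because $f$ does not depend on $y_4$ and $\Lambda<1$. The first three coordinates again follow $\cb(T),\cb(T+1),\ldots$, and Step~4 applies with $\tau_k$ in place of $\sigma_k$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:positive}}
\label{app:positive}

We may assume $\Lambda>0$. Otherwise the bounded function $F$ is affine, so $f$ is constant and there is nothing to prove. By Property~\ref{prop:descent}, every gradient step satisfies
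\[
f(\yb)-f(\yb^+)\ge\frac{\|\sigmab_k\odot\rb(\yb)\|^2}{2\Lt_k}\ge\frac{\kappa^2}{2C}\|\rb(\yb)\|^2.
\]
Since $f$ is bounded below, the first inequality shows that every subproblem terminates. If only finitely many steps are taken in total, the last inner iterate is an interior point that passes all later stopping tests. Then $\nabla f$ vanishes there, and we are done.

Otherwise, let $Z$ be the set of limit points of $\{\wb_t\}$. It contains those of $\{\yb_k^*\}$. The values $f(\wb_t)$ decrease to a limit $f_\infty$, and $\rb(\wb_t)\to\zerob$. Hence $Z\subseteq K$ and $f=f_\infty$ on $Z$. By \eqref{eq:lip}, $\sigma_{k,i}^2/\Lt_k\le1/(\kappa^2\Lambda)$, so \eqref{eq:step} gives $\wb_{t+1}-\wb_t\to\zerob$. By Property~\ref{prop:connected}, $Z$ is connected.

Suppose that $\zb\in Z$ is not a KKT point. After the reflection $y_i\mapsto1-y_i$ if necessary, there is an $i$ with $z_i=0$ and $\partial_if(\zb)<0$. Then
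\begin{equation}
\partial_if(\zb')\ge0\quad\text{for some }\zb'\in Z.
\label{eq:sign}
\end{equation}
If not, $\partial_if(\wb_t)<0$ for all large $t$. By \eqref{eq:step}, the positive numbers $w_{t,i}$ would eventually increase and could not accumulate at $0$. We show that each of (a)--(d) now leads to a contradiction.

\paragraph{Case (a).}
Here $Z=\{\zb\}$, contrary to \eqref{eq:sign}.

\paragraph{Case (b).}
By \eqref{eq:sign} and connectedness, $\partial_if(Z)$ contains a nondegenerate interval and is uncountable, contrary to (b).

It remains to check that convex $f$ satisfy (b); for concave $f$, apply the argument to $-f$. Let $\bm a,\bm b\in K$ have the same active bounds. Both $\nabla f(\bm a)$ and $\nabla f(\bm b)$ are orthogonal to $\bm b-\bm a$, so convexity gives $f(\bm a)=f(\bm b)$. Thus $\bm b$, like $\bm a$, minimizes $f(\yb)-\nabla f(\bm a)^T\yb$ over $\Omegab$. It follows that
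\[
(\nabla f(\bm b)-\nabla f(\bm a))^T(\yb-\bm b)\ge0\qquad\text{for all }\yb\in\Omegab.
\]
Exchanging $\bm a$ and $\bm b$ and using the orthogonality gives the reverse inequality. Hence $\nabla f(\bm a)=\nabla f(\bm b)$, and $\nabla f$ takes at most $3^n$ values on $K$.

\paragraph{Case (c).}
Let $U=\{\yb\in Z:y_i<1,\ \partial_if(\yb)<0\}$. This set is open in $Z$, contains $\zb$, and omits $\zb'$, so it is not closed. Since $Z\subseteq K$, we have $y_i=0$ on $U$. A point of $\overline U\setminus U$ therefore lies in $K$ and has $y_i=0$ and $\partial_if(\yb)=0$, contrary to (c).

\paragraph{Case (d).}
If $n=1$, then $U=\{0\}$ is closed, which we have just seen is impossible. Let $n=2$ and, without loss of generality, $i=2$. Choose a closed neighborhood $N=I\times[0,b]$ of $\zb$ in $\Omegab$, with $I$ an interval and $0<b<1$, on which $\partial_2f<0$. Since $Z\subseteq K$, we have $Z\cap N\subseteq I\times\{0\}$.

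Suppose that $Z$ contains $J\times\{0\}$ for some nonempty open interval $J\subseteq I$. Then $f=f_\infty$ on $J\times\{0\}$, so $f<f_\infty$ on $J\times(0,b]$. The inner iterates enter the latter set, contradicting $f(\wb_t)\ge f_\infty$.

The points $a\in I$ with $(a,0)\notin Z$ are therefore dense in $I$. Shrink $I$, keeping it a neighborhood of $z_1$ in $[0,1]$, so that each of its endpoints in $(0,1)$ is such a point. Then $Z$ misses the boundary of $N$ relative to $\Omegab$. Connectedness gives $Z\subseteq N$, contrary to \eqref{eq:sign}. \qed

\end{document}
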